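\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Matching Delay Bounds for Network Paths with Spatially Correlated Renewable Energy Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a flow that crosses $N$ nodes, each powered by a renewable source and a battery of size $b$. Nearby nodes see similar weather, so their supplies fall between the two cases that stochastic network calculus usually treats, independence and arbitrary dependence. We model the harvest as a monotone Lipschitz function of a stationary Gaussian field with separable covariance. The temporal spectrum is bounded above and below, and the spatial correlation function is arbitrary. For a linear energy cost, we derive an explicit bound on the end-to-end backlog and delay of greedy forwarding. When the energy margin $\varepsilon$ and the violation probability are below fixed constants, the same expression is a lower bound for a constant-rate flow under every policy, even one that knows the future weather. The two bounds agree up to constant factors in the backlog and in $b+\varepsilon$, uniformly in $N$ and in the spatial correlation. They show that the spatial scales of the weather combine through their $2/3$ powers. For example, let $N$ nodes without storage be evenly spaced on a route of unit length, with correlation $e^{-x^\alpha}$ at distance $x$. As $\varepsilon\to0$, the delay multiplied by $\varepsilon$ has order $N^{1-\alpha}$ for $\alpha<1$, order $(\log N)^{3/2}$ for $\alpha=1$, and order one for $1<\alpha\le2$.
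\end{abstract}

\begin{IEEEkeywords}
Stochastic Network Calculus, Renewable Energy, Spatial Correlation, End-to-End Delay, Generic Chaining
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A relay powered by sun or wind must hold data back when its battery runs out. On a path of many such relays, the designer needs to know the resulting end-to-end delay and how much storage will reduce it. Wu, Jiang and Marinakis~\cite{WJM} proposed stochastic network calculus for this purpose. They sought bounds that hold for any dependence between the sources, and observed that independence gives better ones.

Weather fits neither description well. Relays a few meters apart harvest nearly the same energy, while distant relays are nearly independent. The calculus gives delay bounds of order $N\log N$ for $N$ arbitrarily dependent nodes~\cite{CBL,BLC} and of order $N$ for independent nodes~\cite{Fidler}. Yet $N$ relays with identical harvests delay a flow no more than one relay does. The correlation therefore decides the order of the delay, and neither bound reflects it.

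We determine this order for every stationary spatial correlation, in a model where the harvest is a monotone Lipschitz function of a Gaussian field with separable covariance and short memory in time (Definition~\ref{def:charge}). Two statistics of the field on $2^j$ consecutive nodes suffice: its expected maximum $m_j$, and the variance $v_j$ that is removed by averaging over these nodes. Put $M_j=N2^{-j}$. With energy margin $\varepsilon$ and battery size $b$, the backlog that is exceeded with probability $\delta$ is described by
\[
\max_j\Big[\frac{\lambda}{\varepsilon}\Big(M_jm_j^2+\Big(\sum_{l\ge j}(M_lv_l)^{2/3}\Big)^{3/2}+\ln\frac1\delta\Big)-(b+\varepsilon)M_j\Big]^+,
\]
where $j$ and $l$ range from $1$ to $\log_2N$ and $\lambda$ lies between two constants. Our contributions are these:
\begin{itemize}
\item For a linear power-rate function, we prove that greedy forwarding meets this bound with a large constant $\lambda$. Bursty traffic pays for its bursts only once.
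\item For a constant-rate flow and sufficiently small $\varepsilon$ and $\delta$, we prove that no policy beats the bound with a small constant $\lambda$. This holds with central control and perfect forecasts, and extends to convex power-rate functions. None of the constants depends on $N$, $b$ or the spatial correlation.
\item We evaluate the bound for powered exponential correlations. There are three regimes, and ordinary exponential correlation is the critical one, with a $\log^{3/2}$ law.
\item In the same model, we find the order of the battery size that prevents a network-wide outage, a question listed as future work in~\cite{WJM}.
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} gives the model. The guarantee is proved in Section~\ref{sec:upper} and its converse in Section~\ref{sec:lower}. Section~\ref{sec:laws} derives the scaling laws. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open questions. All lemmas are proved in the Appendix.

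\section{Basic Notations}\label{sec:notation}

Time is slotted. For a cumulative process $A$ we have $A(0)=0$ and $A(s,t)=A(t)-A(s)$. We write $[x]^+=\max\{x,0\}$ and
\[
(S\otimes S')(s,t)=\min_{s\le u\le t}\{S(s,u)+S'(u,t)\}.
\]
Following~\cite{JL}, $A\sim_{vb}\langle f,\rho t\rangle$ means that $\Prob\{\max_{s\le t}[A(s,t)-\rho(t-s)]>x\}\le f(x)$ for all $t,x\ge0$. A system with input $A$ and output $A^*$ has backlog $B(t)=A(t)-A^*(t)$ and delay $D(t)=\inf\{d\ge0:A(t)\le A^*(t+d)\}$.

The letter $Z$ denotes a standard normal variable. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\psi$ and $\kappa$ of Definition~\ref{def:charge}. We write $x\asymp y$ for $cy\le x\le Ky$.

Besides the classical inequalities of Doob, L\'evy and Dudley, and Gaussian concentration and the Gaussian Poincar\'e inequality, we use three published results. In the first two, $H$ is a centered Gaussian process on a finite set $\Pi$, $d(\pi,\pi')^2=\E(H(\pi)-H(\pi'))^2$, and $\Delta$ is the $d$-diameter of $\Pi$.
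\begin{itemize}
\item \emph{Generic chaining}~\cite[Ch.~2]{Tal}. If $\Pi_n\subset\Pi$ and $\ln|\Pi_n|\le K'2^n$ for $n\ge0$, then, with $K$ depending only on $K'$,
\begin{equation}\label{eq:chain}
\E\max_\pi H(\pi)\le K\Big(\Delta+\max_\pi\sum_{n\ge0}2^{n/2}d(\pi,\Pi_n)\Big).
\end{equation}
\item \emph{Talagrand's comparison}~\cite[Thms.~8.5.5 and 8.6.1]{Ver}. Suppose that $\E e^{\theta(Y(\pi)-Y(\pi'))}\le e^{K'\theta^2d(\pi,\pi')^2}$ for all $\theta,\pi,\pi'$. Then, for $x\ge0$ and with $K$ depending only on $K'$,
\begin{equation}\label{eq:compare}
\Prob\Big\{\max_{\pi,\pi'}|Y(\pi)-Y(\pi')|>K\big(\E\max_\pi H(\pi)+x\Delta\big)\Big\}\le2e^{-x^2}.
\end{equation}
\item \emph{Gaussian H\"older inequality}~\cite[Thm.~1]{CDP}. Let $X_1,\dots,X_T$ be centered, jointly Gaussian vectors whose joint covariance matrix is at most $\kappa$ times its block diagonal part. For $f_u\ge0$,
\begin{equation}\label{eq:holder}
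\E\prod_uf_u(X_u)\le\prod_u\big(\E f_u(X_u)^\kappa\big)^{1/\kappa}.
\end{equation}
\end{itemize}

\section{Correlated Energy Models and the Backlog of a Path}\label{sec:model}

\subsection{Energy Charging and Discharging Models}

\begin{definition}\label{def:charge}\textbf{The correlated charging model:}
Node $i\in\{1,\dots,N\}$, $N\ge2$, harvests $\psi(G_i(t))$ in slot $t$. The function $\psi:\mathbb R\to[0,\infty)$ is non-decreasing, Lipschitz and not constant. The weather $G$ is a centered Gaussian field with
\[
\E\,G_i(t)G_k(s)=R(i-k)\,\Gamma(t-s),\qquad R(0)=\Gamma(0)=1.
\]
Here $R$ is any correlation function on $\mathbb Z$. For some $\kappa\ge2$, all matrices $(\Gamma(t-s))_{1\le s,t\le T}$ have their eigenvalues in $[1/\kappa,\kappa]$. We write $C^i(t)$ for the cumulative harvest and $\mu=\E\psi(Z)$ for its mean rate.
\end{definition}

\begin{remark}
The function $\psi$ can represent a turbine curve with cut-in and saturation. The condition on $\Gamma$ holds for independent slots and for $\Gamma(t)=q^{|t|}$ with $|q|<1$. The function $R$ may oscillate, decay slowly, or not decay at all.
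\end{remark}

\begin{definition}\label{def:discharge}\textbf{The discharging model:}
Let $A^0=A$ be the input flow, $A^i$ the non-decreasing output of node $i$, and $A^*=A^N$. The power-rate function $\PP$ is convex and increasing, with $\PP(0)=0$. Batteries start at $E^i(0)=b\ge0$, and data buffers are unlimited. A \emph{policy} is any choice of outputs, possibly depending on the whole field $G$, such that $A^i(t)\le A^{i-1}(t)$ and
\[
E^i(t)=\min\big\{b,\;E^i(t-1)+\psi(G_i(t))-\PP(A^i(t-1,t))\big\}\ge0 .
\]
Under the \emph{greedy} policy, each node sends in each slot as much as these constraints allow. The \emph{energy margin} at rate $\rho>0$ is $\varepsilon=\mu-\PP(\rho)$.
\end{definition}

\begin{remark}
A slot is on the time scale of the weather, so data can cross many nodes in one slot, and $D(t)$ is the delay caused by lack of energy. For a linear cost we choose units so that $\PP(y)=y$. A greedy node then ends each slot with an empty queue or an empty battery, so it never sends more than the larger of its input and its harvest in that slot. A link capacity above the peak harvest and the peak input rate therefore changes nothing.
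\end{remark}

\subsection{The Backlog as a Maximum over Staircases}

Put $S^i(s,t)=b+C^i(s,t)$ for $s<t$ and $S^i(t,t)=0$. Let $S=S^1\otimes\dots\otimes S^N$ and
\[
Q(t)=\max_{0\le s\le t}\{\PP(\rho)(t-s)-S(s,t)\}.
\]

\begin{lemma}\label{lem:path}
(a) Let $A(t)=\rho t$, and let $p>0$ be a subgradient of $\PP$ at $\rho$. Every policy has $B(t)\ge Q(t)/p$.

(b) If $\PP(y)=y$, the greedy policy has $A^*(t)=\min_{0\le s\le t}\{A(s)+S(s,t)\}$ for every input $A$.
\end{lemma}

A \emph{staircase} of length $|\pi|=T\ge0$ is a non-decreasing map $\pi:\{1,\dots,T\}\to\{1,\dots,N\}$. Let $\#\pi$ be its number of distinct values. Define
\[
h(x)=\mu-\psi(-x),\qquad Y(\pi)=\sum_{u=1}^{|\pi|}h\big(G_{\pi(u)}(u)\big).
\]
The function $h$ is non-decreasing and Lipschitz, and $\E h(Z)=0$. Each term of the convolution $S(s,t)$ assigns the slots of $(s,t]$ to nodes in increasing order, and is charged $b$ for each node used. The law of $G$ is unchanged if we reverse time, reverse the nodes and change the sign. Hence
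\begin{equation}\label{eq:Q}
Q(t)\ \text{ has the same law as }\ \max_{|\pi|\le t}\big\{Y(\pi)-\varepsilon|\pi|-b\,\#\pi\big\}.
\end{equation}

\subsection{The Correlation Profile}

\begin{definition}\label{def:profile}\textbf{The profile:}
Let $J=\lfloor\log_2N\rfloor$ and $M_j=N2^{-j}$. For $1\le j\le J$ put
\[
m_j=\E\max_{1\le i\le2^j}G_i(1),\qquad v_j=1-4^{-j}\sum_{i,k=1}^{2^j}R(i-k),\qquad
\Phi_j=M_jm_j^2+\Big(\sum_{l=j}^J(M_lv_l)^{2/3}\Big)^{3/2}.
\]
For a violation probability $\delta$, put $\Lambda=\ln(1/\delta)$ and
\begin{equation}\label{eq:W}
W(\lambda)=\max_{1\le j\le J}\Big[\frac{\lambda(\Phi_j+\Lambda)}{\varepsilon}-(b+\varepsilon)M_j\Big]^+ .
\end{equation}
\end{definition}

\begin{remark}
The $j$th term describes a shortage that passes through about $M_j$ nodes and drains their batteries. The summand $M_jm_j^2$ comes from choosing the worst node in each group of $2^j$. The other summand comes from choosing the times at which the shortage moves on.
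\end{remark}

The proofs work with spatial frequencies. Write $R(i)=\int_{[0,\pi]}\cos(i\omega)\,\nu(d\omega)$ with $\nu$ a probability measure. Define the bands $\Omega_l=(2^{-l}\pi,2^{1-l}\pi]$ for $1\le l\le J$ and $\Omega_{J+1}=[0,2^{-J}\pi]$. Put
\[
\nu_l=\nu(\Omega_l),\qquad a_l=M_l\nu_l,
\]
and note that $a_{J+1}\le1$. Let $g_l(x,u)$, $x\in\mathbb R$, be centered Gaussian fields, independent for different pairs $(l,u)$, with
\[
\E\,g_l(x,u)g_l(x',u)=\int_{\Omega_l}\cos(\omega(x-x'))\,\nu(d\omega).
\]
At integer points, $g=\sum_lg_l$ has spatial correlation $R$ and is independent from slot to slot.

\begin{lemma}\label{lem:spec}
Let $1\le j\le J$.

(a) $\Var(g(i,u)-g(k,u))\le Km_j^2$ for integers $i,k$ with $|i-k|<2^j$.

(b) $\sum_{l\le j}\nu_l\le Kv_j$ and $v_j\le Km_j^2$. In particular, $a_j\le KM_jv_j$.

(c) For each integer $r\ge1$ there is a constant $K(r)$ such that
\[
\Phi_j\le K(r)\Big(1+M_jm_j^2+\Big(\sum_{l=j+r}^Ja_l^{2/3}\Big)^{3/2}\Big).
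\]
\end{lemma}

\section{Stochastic Service Guarantee of a Path}\label{sec:upper}

Bounding each band on its own would lead to $(\sum_l\sqrt{a_l})^2$ in place of $(\sum_la_l^{2/3})^{3/2}$. The smaller value holds because a monotone function cannot be rough at all scales at once. The next lemma makes this precise.

\begin{lemma}\label{lem:nets}
There are sets $\mathcal N_n\subset L^2[0,1]$, $n\ge0$, with $\ln|\mathcal N_n|\le K2^n$ and the following property. For every non-decreasing $f:[0,1]\to[0,1]$ there are numbers $w_n>0$ such that
\[
\mathrm{dist}_{L^2}(f,\mathcal N_n)\le Kw_n2^{-n},\qquad w_{n+1}\le2^{1/8}w_n,\qquad\sum_nw_n^2\le K .
\]
\end{lemma}

\begin{theorem}\label{thm:stairup}
Let $1\le j\le J$, $T\ge1$ and $x\ge0$. With probability at least $1-2e^{-x^2}$, every staircase with $|\pi|\le T$ and $\#\pi\le2M_j$ satisfies
\[
Y(\pi)\le K\sqrt T\,\big(1+\sqrt{\Phi_j}+x\big).
\]
\end{theorem}

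\begin{proof}
Put $H(\pi)=\sum_ug(\pi(u),u)$. Let $H^*(T)$ be its maximum over the staircases with $|\pi|=T$ and $\#\pi\le2M_j$. Split $g=g^{hi}+g^{lo}$ with $g^{hi}=\sum_{l\le j}g_l$, and split $H$ accordingly. In Steps 1 and 2, maxima are taken over these staircases.

\emph{Step 1: high frequencies.} Let $M=\lceil M_j\rceil$. Divide the nodes into $M$ blocks of at most $2^j$ consecutive nodes, and the slots into at most $M$ blocks of length at most $\tau=\lceil T/M\rceil$. Cut a staircase at its jumps and at the ends of the time blocks. This gives $k\le\min\{T,3M\}$ constant pieces, and $k\sqrt\tau\le K\sqrt{TM}$. The \emph{type} of the staircase lists the time block and the node block of each piece. It consists of two non-decreasing sequences of length at most $3M$ in $\{1,\dots,M\}$, so there are at most $e^{KM}$ types.

By Lemma~\ref{lem:spec}(b), $g^{hi}(i,u)$ has variance at most $Km_j^2$. Within a node block, Jensen's inequality gives $\E\max_ig^{hi}(i,1)\le m_j$. By symmetry the expected range is at most $2m_j$, so $\E\max_i|g^{hi}(i,1)|\le Km_j$. By L\'evy's maximal inequality, the largest sum of $g^{hi}$ over a constant piece within a given pair of blocks has mean at most $K\sqrt\tau\,m_j$.

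The maximum of $H^{hi}$ over one type therefore has mean at most $K\sqrt{TM}\,m_j$. By Gaussian concentration it is sub-Gaussian about its mean, with variance parameter $KTm_j^2$. Taking the maximum over $e^{KM}$ types gives
\[
\E\max H^{hi}\le K\sqrt{TM_j}\,m_j .
\]

\emph{Step 2: low frequencies.} Identify $\pi$ with the step function $f_\pi(s)=\pi(\lceil sT\rceil)/N$ on $(0,1]$, with $f_\pi(0)=0$. We have $2(1-\cos y)\le\min\{4,y^2\}$, and $N\omega\le KM_l$ on $\Omega_l$. So the metric of $H^{lo}$ satisfies
\[
d(\pi,\pi')\le K\sqrt T\sum_{l=j+1}^{J+1}\sqrt{\nu_l}\,\min\{1,M_l\|f_\pi-f_{\pi'}\|_2\}.
\]
Form $\Pi_n$ by replacing each point of $\mathcal N_n$ with an $L^2$-nearest staircase of our family. This at most doubles the distances in Lemma~\ref{lem:nets}. Fix $\pi$, let $w_n$ be the sequence for $f_\pi$, and put $y_{l,n}=M_lw_n2^{-n}$. Then
\[
\sum_n2^{n/2}d(\pi,\Pi_n)\le K\sqrt T\sum_{l,n}\sqrt{a_l}\,\sqrt{w_n}\,\min\{y_{l,n}^{1/2},y_{l,n}^{-1/2}\}.
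\]
The number $y_{l,n}$ shrinks by a factor of at least $2^{7/8}$ when $l$ or $n$ increases by one. The matrix of minima thus has bounded row and column sums, and so it is a bounded operator on $\ell^4$. By H\"older's inequality the double sum is at most
\[
K\Big(\sum_{l=j+1}^{J+1}a_l^{2/3}\Big)^{3/4}\Big(\sum_nw_n^2\Big)^{1/4}\le K(1+\sqrt{\Phi_j}),
\]
where we used Lemma~\ref{lem:spec}(b). The diameter is at most $2\sqrt T$. Hence (\ref{eq:chain}) and Step 1 give $\E H^*(T)\le K\sqrt T(1+\sqrt{\Phi_j})$.

\emph{Step 3: shorter staircases.} An optimal staircase can be extended by repeating its last value, so $H^*$ is a submartingale. Also $\Var H^*(T)\le T$ by the Poincar\'e inequality. Doob's inequality yields
\[
\E\max_{T'\le T}[H^*(T')]^+\le2\big(\E H^*(T)+\sqrt T\big)\le K\sqrt T(1+\sqrt{\Phi_j}).
\]

\emph{Step 4: from $H$ to $Y$.} For two staircases of length at most $T$, write $Y(\pi)-Y(\pi')=\sum_u\zeta_u$, where $\zeta_u$ is the contribution of slot $u$. Let $d_u^2$ be the variance of the contribution of that slot to $H(\pi)-H(\pi')$. Each $\zeta_u$ has mean zero. If both staircases use slot $u$, then $|\zeta_u|\le K|G_{\pi(u)}(u)-G_{\pi'(u)}(u)|$. If only one does, then $\zeta_u$ is a Lipschitz function of a standard normal variable and $d_u=1$. In either case $\E e^{\theta\zeta_u}\le e^{K\theta^2d_u^2}$. By (\ref{eq:holder}),
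\[
\E e^{\theta(Y(\pi)-Y(\pi'))}\le\exp\Big(K\kappa\theta^2\sum_ud_u^2\Big).
\]
The empty staircase has $Y=0$, so (\ref{eq:compare}) and Step 3 finish the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume Definitions~\ref{def:charge} and~\ref{def:discharge} with $\PP(y)=y$ and the greedy policy. Assume $A\sim_{vb}\langle f,\rho t\rangle$, $0<\varepsilon\le1$ and $0<\delta\le1/e$. There is a constant $K_*=K_*(\psi,\kappa)$ such that, for all $t,x\ge0$,
\[
\Prob\{B(t)>x+W(K_*)\}\le f(x)+\delta,\qquad
\Prob\Big\{D(t)>\Big\lceil\frac{x+W(K_*)}{\rho}\Big\rceil\Big\}\le f(x)+\delta .
\]
The traffic need not be independent of the weather.
\end{theorem}

\begin{proof}
We first show that $\Prob\{Q(t)>W(K_*)\}\le\delta$. A union bound over all $j$ would lose too much, so we group the indices by the size of $\Phi_j$. For $k\ge0$, let $j(k)$ be the smallest $j$ with $\Phi_j+\Lambda\le2^k\Lambda$, if there is one. For each such $k$ and each $n\ge0$, apply Theorem~\ref{thm:stairup} with index $j(k)$, length $T_{k,n}=\lceil2^{n+k}\Lambda/\varepsilon^2\rceil$ and squared deviation $2^k(n+4)\Lambda$. The total failure probability is at most $\sum_{k,n}2e^{-(k+n+4)\Lambda}\le\delta$. Suppose that no failure occurs.

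Let $\pi$ be a non-empty staircase, and choose $j$ with $M_j/2\le\#\pi\le2M_j$. Take the least $k\ge0$ with $\Phi_j+\Lambda\le2^k\Lambda$, and then the least $n\ge0$ with $|\pi|\le T_{k,n}$. We have $\#\pi\le2M_{j(k)}$ and $|\pi|\ge(2^n-1)2^{k-1}\Lambda/\varepsilon^2$. Therefore
\[
Y(\pi)-\frac{\varepsilon|\pi|}2\le\frac{2^k\Lambda}\varepsilon\Big(K2^{n/2}\sqrt{n+4}-\frac{2^n-1}4\Big)\le\frac{K'(\Phi_j+\Lambda)}\varepsilon .
\]
Since $|\pi|\ge\#\pi\ge M_j/2$, we also have $\varepsilon|\pi|/2+b\,\#\pi\ge(b+\varepsilon)M_j/4$. By (\ref{eq:Q}), the claim holds with $K_*=4K'$.

Now put $X=\max_{s\le t}[A(s,t)-\rho(t-s)]$. Lemma~\ref{lem:path}(b) gives $B(t)\le X+Q(t)$. If $D(t)>d$, the same lemma gives an $s<t$ with $A(s,t)>S(s,t+d)$, and then $X+Q(t+d)>\rho d$. Both bounds follow.
\end{proof}

\section{The Limit of Any Scheduling Policy}\label{sec:lower}

For the converse we construct staircases with a large value of $Y$. By the lower bound on the eigenvalues of $\Gamma$, we may write
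\[
G_i(u)=\kappa^{-1/2}g(i,u)+G_i'(u),
\]
where $G'$ is a centered Gaussian field independent of $g$. Put $\bar h(x)=\E h(\kappa^{-1/2}x+\sqrt{1-1/\kappa}\,Z)$. If a random staircase $\pi$ of fixed length depends only on $g$, then
\begin{equation}\label{eq:hbar}
\E Y(\pi)=\E\sum_u\bar h\big(g(\pi(u),u)\big).
\end{equation}

\begin{lemma}\label{lem:lin}
For $x\in\mathbb R$ and $0\le v\le1$, let $\Xi(x,v)=\E\bar h(x+\sqrt{1-v}\,Z)$. There is a constant $\gamma=\gamma(\psi,\kappa)>0$ such that
\[
|\partial_x\Xi(x,v)-\gamma|\le K(|x|+v),\qquad|\Xi(x,v)-\gamma x|\le K(x^2+v).
\]
\end{lemma}

\begin{theorem}\label{thm:stairlow}
Let $Y_j^*(T)$ be the maximum of $Y(\pi)$ over the staircases with $|\pi|=T$ and $\#\pi\le2M_j$. There are constants $K_0$ and $K_1$ such that, if $\Phi_j\ge K_0$ and $T\ge K_1(M_j+\Phi_j)$ is a power of two, then
\[
\E Y_j^*(T)\ge c\sqrt{T\Phi_j}.
\]
\end{theorem}

\begin{proof}
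We give one construction for each of the last two terms in Lemma~\ref{lem:spec}(c).

\emph{Step 1: choosing the nodes.} Take $M=\lfloor M_j\rfloor$ disjoint blocks of $2^j$ consecutive nodes. Pair them, in order, with $M$ consecutive time blocks that cover the $T$ slots and have length at least $T/(2M)$ each. Consider one pair, with time length $\tau$. Let $\bar g_i$ be the time average of $g$ at the $i$th node of the block. During this time block, let $\pi$ stay at a node with the largest average.

Put $X=\max_i\bar g_i-\bar g_1\ge0$. Then $\E X=m_j/\sqrt\tau$, and $\E X^2\le Km_j^2/\tau$ by Lemma~\ref{lem:spec}(a) and the Poincar\'e inequality. Given the averages, $g(\pi(u),u)$ is normal with mean $\bar g_1+X$ and variance $1-1/\tau$. Also $\E\,\Xi(\bar g_1,1/\tau)=\E\bar h(Z)=0$. By Lemma~\ref{lem:lin}, each slot contributes to (\ref{eq:hbar}) at least
\[
\E\Big[X\big(\gamma-K(|\bar g_1|+X+1/\tau)\big)\Big]\ge\frac{m_j}{\sqrt\tau}\Big(\gamma-\frac{K(1+m_j)}{\sqrt\tau}\Big).
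\]
We have $\tau\ge K_1(1+m_j^2)/2$, so the last bracket is at least $\gamma/2$ when $K_1$ is large. Summing over the slots gives
\begin{equation}\label{eq:low1}
\E Y_j^*(T)\ge c\sqrt{TM_j}\,m_j .
\end{equation}

\emph{Step 2: assigning a time scale to each band.} Let $r\ge2$ be an absolute constant, fixed in Step 4. Among the indices $l\in[j+r,J]$ with $a_l>0$, choose a residue class $\mathcal L$ modulo $r$ such that
\[
\sigma:=\sum_{l\in\mathcal L}a_l^{2/3}\ge\frac1r\sum_{l=j+r}^Ja_l^{2/3}.
\]
We will show that
\begin{equation}\label{eq:low2}
\E Y_j^*(T)\ge c\sqrt T\,\sigma^{3/4}.
\end{equation}
We may assume $\sigma>0$. For $l\in\mathcal L$ put
\[
w_l=\max\Big\{M_l^{-1/2},\ \max_{k\in\mathcal L,\,k\ge l}2^{-(k-l)/2}a_k^{1/3}\sigma^{-1/2}\Big\},
\]
and let $n_l$ be the least power of two with $n_l\ge M_lw_l$. Then $w_l\le1$ and $\sum_lw_l^2\le4$. For $l<l'$ in $\mathcal L$ we have $M_lw_l\ge2M_{l'}w_{l'}$, and hence $n_l\ge2n_{l'}$. The length $\tau_l=T/n_l$ is a power of two, and it is at least $2$ if $K_1\ge4$.

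Put $U=\sum_{l\in\mathcal L}\sqrt{\nu_ln_l}$. We have $a_lw_l\le\nu_ln_l\le2a_lw_l$. The bound $w_l\ge a_l^{1/3}\sigma^{-1/2}$ and H\"older's inequality then give
\begin{equation}\label{eq:U}
\sigma^{3/4}\le U\le2\sigma^{3/4}\le K\sqrt{\Phi_j},
\end{equation}
where the last step is Lemma~\ref{lem:spec}(b).

\emph{Step 3: choosing the times.} Start with the line $x(s)=Ns/T$ on $[0,T]$, and measure slopes in units of $N/T$. Process the indices $l\in\mathcal L$ in decreasing order, and write $x_l$ for the function just before stage $l$. Divide $(0,T]$ into $n_l$ half-open intervals $I$ of length $\tau_l$. The function $x_l$ is linear on each of them, because $n_l$ at least doubles from stage to stage. Call $I$ \emph{active} if the slope on it is at least $1/2$.

For an active $I$, let $\varphi_I$ be the symmetric tent of height $2^{l-5}$ supported on $I$. Put
\[
\xi_{l,I}=\frac1{d_l}\sum_{u\in I}\Big[g_l\big(x_l(u)+\varphi_I(u),u\big)-g_l\big(x_l(u)-\varphi_I(u),u\big)\Big],\qquad
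d_l^2=4\sum_{u\in I}\int_{\Omega_l}\sin^2(\omega\varphi_I(u))\,\nu(d\omega).
\]
On $\Omega_l$ we have $\pi/32<2^{l-5}\omega\le\pi/16$, so $d_l^2\asymp\nu_l\tau_l$ with absolute constants. Given the earlier stages, the $\xi_{l,I}$ are independent standard normal variables. On each active $I$, add $s_{l,I}\varphi_I$ to $x_l$, where $s_{l,I}$ is the sign of $\xi_{l,I}$.

Stage $l$ changes the slope on an active interval by $\pm n_l/(16M_l)$, which is at most $w_l/8$ in size. The function thus remains increasing from $0$ to $N$. At a fixed non-integer point, the successive slopes form a martingale with mean $1$ and variance at most $\sum_lw_l^2/64\le1/16$. By Chebyshev's inequality, each interval is active with probability at least $3/4$.

Let $x$ be the final function, and put
\[
\pi(u)=1+2^j\big\lfloor2^{-j}(1-1/N)\,x(u)\big\rfloor .
\]
This is a staircase with $\#\pi\le M_j+1\le2M_j$ and $|\pi(u)-x(u)|\le2^j$. Both $j$ and all indices processed after $l$ are at most $l-r$. So, for $u$ in an active interval $I$ of stage $l$,
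\begin{equation}\label{eq:err}
\pi(u)=x_l(u)+s_{l,I}\varphi_I(u)+e_l(u),\qquad|e_l(u)|\le2^{l-r+1}.
\end{equation}

\emph{Step 4: the value of the staircase.} Condition on the variables $\xi_{l,I}$ of all active intervals. They determine $\pi$. The stages before $l$ do not use $g_l$, and the stages after $l$ use it only through the $\xi_{l,I}$. The fields $g_l$ therefore remain independent, and each has its usual Gaussian conditional law given its own $\xi_{l,I}$. Thus $g(\pi(u),u)$ is conditionally normal with mean $X_u$ and variance $1-V_u$, where
\[
X_u=\sum_l\xi_{l,I}\,k_l(u),\qquad V_u=\sum_lk_l(u)^2,\qquad
k_l(u)=\frac2{d_l}\int_{\Omega_l}\sin\big(\omega(\pi(u)-x_l(u))\big)\sin(\omega\varphi_I(u))\,\nu(d\omega).
\]
The sums run over the stages at which the interval $I$ containing $u$ is active.

By (\ref{eq:err}), $\omega|e_l(u)|\le13\cdot2^{-r}$ on $\Omega_l$. Hence
\[
s_{l,I}\sum_{u\in I}k_l(u)\ge\frac{d_l}2-\frac{26\cdot2^{-r}\nu_l\tau_l}{d_l}\ge\frac{d_l}4,
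\]
once $r$ is a large enough absolute constant. It follows that
\[
\E\sum_uX_u\ge\sum_{l\in\mathcal L}n_l\cdot\frac34\cdot\E|Z|\cdot\frac{d_l}4\ge c\sqrt T\,U .
\]
On the other hand, $|k_l(u)|\le2\nu_l/d_l\le K\sqrt{\nu_ln_l/T}$, which gives $\E(X_u^2+V_u)\le KU^2/T$. By (\ref{eq:hbar}) and Lemma~\ref{lem:lin},
\[
\E Y(\pi)=\E\sum_u\Xi(X_u,V_u)\ge c\sqrt T\,U-KU^2 .
\]
By (\ref{eq:U}) and $T\ge K_1\Phi_j$, this proves (\ref{eq:low2}) when $K_1$ is large.

Finally, when $\Phi_j\ge K_0\ge2K(r)$, the constant term in Lemma~\ref{lem:spec}(c) can be absorbed into the left side. The theorem then follows from (\ref{eq:low1}) and (\ref{eq:low2}).
\end{proof}

\begin{theorem}\label{thm:lower}
There are positive constants $c_*,\varepsilon_0,\delta_0$, depending only on $\psi$ and $\kappa$, with the following property. Assume Definitions~\ref{def:charge} and~\ref{def:discharge}, $A(t)=\rho t$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$. Let $p>0$ be a subgradient of $\PP$ at $\rho$. Then, for every policy and all sufficiently large $t$,
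\[
\Prob\{B(t)\ge W(c_*)/p\}>\delta,\qquad\Prob\{D(t)\ge W(c_*)/(p\rho)\}>\delta .
\]
\end{theorem}

\begin{proof}
Fix $j$. We show that, for all large $t$,
\begin{equation}\label{eq:goal}
\Prob\Big\{Q(t)\ge\frac{c(\Phi_j+\Lambda)}\varepsilon-K(b+\varepsilon)M_j\Big\}>\delta .
\end{equation}
By the choice of $\delta_0$, we may assume that $\Lambda$ exceeds any given constant.

\emph{Case 1: $\Phi_j\ge\Lambda$.} Write $G$ as a linear image of a standard Gaussian vector. Every sum $\sum_{u\le T}\pm G_{\pi(u)}(u)$ has variance at most $\kappa T$. So $Y_j^*(T)$ is a $K\sqrt T$-Lipschitz function of that vector, and its variance is at most $KT$. By Theorem~\ref{thm:stairlow} and Chebyshev's inequality, there is a $c_1>0$ such that $Y_j^*(T)\ge c_1\sqrt{T\Phi_j}$ with probability at least $1/2$, for every $T$ allowed there. Take the least power of two $T$ that is at least
\[
\frac{c_1^2\Phi_j}{16\varepsilon^2}+K_1(M_j+\Phi_j).
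\]
By (\ref{eq:Q}), for $t\ge T$ and with probability at least $1/2$,
\[
Q(t)\ge\frac{c_1^2\Phi_j}{4\varepsilon}-\frac{c_1^2\Phi_j}{8\varepsilon}-2K_1\varepsilon(M_j+\Phi_j)-2bM_j .
\]
This gives (\ref{eq:goal}) if $32K_1\varepsilon_0^2\le c_1^2$.

\emph{Case 2: $\Phi_j<\Lambda$.} We use node $1$ alone. Put $\theta=4\varepsilon/\gamma$ and $T=\lfloor\Lambda/(2\theta^2)\rfloor$, so that $\varepsilon^2T\asymp\Lambda$. Consider the event that $\sum_{u\le T}h(G_1(u))\ge2\varepsilon T$. If we add $\theta$ to each $g(1,u)$, the sum has variance at most $KT$ and mean $T\,\Xi(\theta,0)$. By Lemma~\ref{lem:lin} this mean is at least $3\varepsilon T$ when $\varepsilon_0$ is small. So the event has probability at least $1/2$ under the shifted law.

The likelihood ratio of the shift has second moment $e^{T\theta^2}\le\delta^{-1/2}$. By the Cauchy--Schwarz inequality, the event has probability at least $\sqrt\delta/4>\delta$ under the original law. On it, the maximum in (\ref{eq:Q}) is at least $\varepsilon T-b\ge c\Lambda/\varepsilon-b$ for $t\ge T$. Since $M_j\ge1$, this gives (\ref{eq:goal}).

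We may take $K\ge1$ in (\ref{eq:goal}). Put $c_*=c/K$, and choose the $j$ that attains $W(c_*)$. As $Q(t)\ge0$, we obtain $\Prob\{Q(t)\ge W(c_*)\}>\delta$, and Lemma~\ref{lem:path}(a) gives the backlog bound. The delay bound is trivial if $W(c_*)=0$. Otherwise take $d=\lceil W(c_*)/(p\rho)\rceil-1$ and note that $B(t+d)>\rho d$ implies $D(t)\ge d+1$.
\end{proof}

\section{Scaling Laws and Battery Sizing}\label{sec:laws}

Throughout this section $\PP(y)=y$, $A(t)=\rho t$, $0<\varepsilon\le\min\{1,\varepsilon_0\}$ and $0<\delta\le\min\{1/e,\delta_0\}$. Let $B_\delta$ be the infimum of all $x\ge0$ such that some policy has $\Prob\{B(t)>x\}\le\delta$ for all $t$. The corresponding delay is $B_\delta/\rho$, up to rounding. Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result,
\begin{equation}\label{eq:main}
W(c_*)\le B_\delta\le W(K_*),
\end{equation}
and greedy forwarding achieves the upper bound.

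\begin{remark}
Multiplying $\lambda$ by a factor in (\ref{eq:W}) is the same as multiplying the backlog by that factor and dividing $b+\varepsilon$ by it. This is the sense in which the two sides of (\ref{eq:main}) match. Where $B_\delta$ falls exponentially in $b$, as for independent nodes with large batteries, (\ref{eq:main}) determines the decay rate only up to a constant.
\end{remark}

Since $m_j^2\le2j\ln2$ and $v_j\le1$, we always have $\Phi_j\le KN$. Hence $B_\delta\le K(N+\Lambda)/\varepsilon$ for every $R$, and growth of order $N\log N$ cannot occur in this model. The next theorem shows how much smaller the backlog can be.

\begin{theorem}\label{thm:laws}
Assume that $R(i)=\exp(-|i/L|^\alpha)$ with $0<\alpha\le2$ and $2\le L\le N$. Put $z=\varepsilon(b+\varepsilon)$ and $n_*=\min\{L,z^{-1/\alpha}\}$. There is a $z_0>0$ such that, for $z\le z_0$,
\[
B_\delta\asymp\frac1\varepsilon\Big(\frac NL\,F(n_*)+\ln\frac1\delta\Big),\qquad
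F(n)=\begin{cases}n^{1-\alpha},&\alpha<1,\\(\ln n)^{3/2},&\alpha=1,\\1,&\alpha>1.\end{cases}
\]
Here $z_0$ and the constants may also depend on $\alpha$.
\end{theorem}

\begin{proof}
Take $z_0\le1/4$, so that $n_*\ge2$. Put $n=L2^{-j}$, so that $M_j=nN/L$ and $2n\le L$. We have $1-R(i)\asymp\min\{1,|i/L|^\alpha\}$. If $n\ge1$, direct summation gives $v_j\asymp n^{-\alpha}$, and Dudley's bound gives $m_j^2\le Kn^{-\alpha}$. If $n<1$, then $v_j\le1$, and Dudley's bound gives $m_j^2\le K\ln(2/n)$. Summing over the scales,
\[
\Phi_j\asymp\frac NL\,F(2n)\quad(n\ge1),\qquad\Phi_j\le K\frac NL\quad(n<1).
\]
By (\ref{eq:main}), it remains to show that, for each fixed $\lambda>0$, the maximum of $\lambda F(2n)-zn$ over the available $n\ge1$ has order $F(n_*)$.

For $\alpha>1$ this is clear on taking $n\in[1,2]$ and $z_0$ small. Let $\alpha\le1$. The upper bound is immediate if $n_*=L$. Otherwise $z=n_*^{-\alpha}$, and maximizing over real $n\ge1$ gives at most $KF(n_*)$.

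For the lower bound, fix a small $\theta>0$ and take the largest available $n\le\max\{2,\theta n_*\}$. Then $n\ge1$, $2n\ge\theta n_*$ and
\[
zn\le\max\{2z_0,\ \theta^\alpha n^{1-\alpha}\}\le\lambda F(2n)/2,
\]
provided that $\theta$ and $z_0$ are small. Finally, $F(2n)\ge cF(n_*)$.
\end{proof}

\begin{remark}
It is tempting to treat the path as $N/L$ independent nodes, one per correlation length. In the range of Theorem~\ref{thm:laws}, this gives the right order uniformly only for $\alpha>1$. For $\alpha\le1$, adding relays to a fixed route keeps raising the order of the delay until there are $z^{-1/\alpha}$ of them per correlation length. Beyond that density, storage helps slowly. For $\alpha=2/3$, the exponent of Kolmogorov's turbulence law, the first term is $(N/L)\,\varepsilon^{-3/2}(b+\varepsilon)^{-1/2}$. The example in the abstract is the case $L=N$, $b=0$, with $\delta$ fixed.
\end{remark}

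A network-wide outage at time $t$ is the event $B(t)>0$, in which some node is holding data back.

\begin{theorem}\label{thm:outage}
For every $R$, if $b+\varepsilon\ge K(m_J^2+\Lambda)/\varepsilon$, the greedy policy has outage probability at most $\delta$ at all times. If $b+\varepsilon\le c(m_J^2+\Lambda)/\varepsilon$, no policy does.
\end{theorem}

\begin{proof}
We have $W(\lambda)=0$ exactly when $\varepsilon(b+\varepsilon)\ge\lambda\max_j(\Phi_j+\Lambda)/M_j$. Since $v_l\le1$, we have $m_j^2\le\Phi_j/M_j\le m_J^2+K$. Also $M_j\ge1$ and $M_J<2$. The maximum therefore has order $m_J^2+\Lambda$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

\section{Related Work}\label{sec:related}

The problem, and the coupling of discharging with charging, come from Wu \emph{et al.}~\cite{WJM}. We do not use their service curve. It is built from the upper charging curve, which a source that delivers nothing also satisfies. Lemma~\ref{lem:path}(b) is instead an instance of the time-varying regulators of Chang \emph{et al.}~\cite{CCLT}. Srivastava and Koksal~\cite{SK} obtain limits for a single node with finite storage. Tapparello \emph{et al.}~\cite{TSR} allow spatially correlated harvests in a multi-hop control problem.

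For long paths, Ciucu \emph{et al.}~\cite{CBL} prove the $O(N\log N)$ bound. Burchard \emph{et al.}~\cite{BLC} show that it is attained when packets keep their service times from node to node, and Fidler~\cite{Fidler} proves linear growth under independence. Partial independence is studied in~\cite{Ciucu}, dependent arrivals in~\cite{NS}, and tail exponents of a fixed network with dependent service in~\cite{Lelarge}. Glynn and Whitt~\cite{GW} analyze many independent queues in series through a maximum over monotone paths. We know of no earlier matching bounds in terms of a general correlation function across the nodes, even for $b=0$.

The closest mathematics comes from planar matching. The $\log^{3/4}$ law of Leighton and Shor~\cite{LS}, Shor~\cite{Shor}, and Rhee and Talagrand~\cite{RT} is the same phenomenon as our critical case $\alpha=1$, $b=0$, where it appears squared. Two ideas in our proofs come from that line of work. One is to add tents at successive scales while the slope performs a martingale~\cite{Shor}, as Ding and Wirth~\cite{DW} also do. The other is Talagrand's use of square-summable approximation errors in chaining, through his ellipsoid theorem~\cite[Ch.~4]{Tal}. Lemma~\ref{lem:nets} supplies such errors in $L^2$ for monotone functions, jumps included, and refines the entropy order known from~\cite{BS}.

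More recently, Otto \emph{et al.}~\cite{OPW} proved that a limiting constant exists for elastic curves in a Brownian potential, and Dembin \emph{et al.}~\cite{DEP} treated fractional Brownian potentials. Ganguly \emph{et al.}~\cite{GGN} study last passage percolation in two hierarchical environments. Baslingker \emph{et al.}~\cite{BSV} determine last passage values up to constants for independent weights. The environments in these works are independent or have a prescribed scaling. Theorems~\ref{thm:stairup} and~\ref{thm:stairlow} cover every spatial spectrum and every budget of jumps, with uniform constants.

\section{Conclusion and Future Work}\label{sec:conclusion}

For harvests driven by a separable Gaussian field with short memory, a linear energy cost, and small $\varepsilon$ and $\delta$, formula (\ref{eq:W}) gives the best achievable backlog and delay of a constant-rate flow, up to constant factors in the backlog and in $b+\varepsilon$. It needs only the expected maxima and the pooled variances of the weather over groups of neighboring nodes.

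Several questions remain open: (1) the sharp constants; (2) a matching guarantee for strictly convex power-rate functions, for which we proved only the converse; and (3) weather that is not stationary in space, or that travels along the path so that its covariance is not separable.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:path}}
\begin{proof}
Under any policy, node $i$ spends at most $S^i(s,t)$ units of energy during $(s,t]$.

(a) Put $X_i(t)=p(\rho t-A^i(t))$. Then $X_0=0$, $X_i\ge X_{i-1}$ and $X_N=pB$. Summing the inequality $\PP(y)\ge\PP(\rho)+p(y-\rho)$ over the slots of $(s,t]$ gives
\[
X_i(t)\ge X_i(s)+\PP(\rho)(t-s)-S^i(s,t)\ge X_{i-1}(s)+\PP(\rho)(t-s)-S^i(s,t).
\]
Iterating from $i=N$ down to $i=1$ yields $X_N(t)\ge Q(t)$.

(b) It is enough to show that $A^i(t)=\min_{s\le t}\{A^{i-1}(s)+S^i(s,t)\}$. The energy bound shows that $A^i(t)$ is at most this minimum. If the queue of node $i$ is empty at time $t$, equality holds with $s=t$.

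Otherwise the battery is empty at time $t$. Let $s<t$ be the last time at which the queue was empty and the battery full. Time $0$ is such a time. A greedy node loses energy to overflow only in a slot that ends with an empty queue and a full battery, so it loses none in $(s,t]$. Hence $A^i(s,t)=b+C^i(s,t)$. Since $A^i(s)=A^{i-1}(s)$, equality holds.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:spec}}
\begin{proof}
For $|i-k|<2^j$ we have $m_j\ge\E\max\{g(i,u),g(k,u)\}=\frac12\E|g(i,u)-g(k,u)|$. This proves (a). The number $v_j$ is half the average of the variances in (a) over the pairs in a block, so $v_j\le Km_j^2$.

Factoring a geometric sum of length $2^j$ gives
\[
v_j=\int\Big(1-\prod_{k=0}^{j-1}\cos^2(2^{k-1}\omega)\Big)\nu(d\omega).
\]
The integrand is at most $\min\{1,4^j\omega^2\}$. It is at least $\sin^2(2^{k-1}\omega)$, where $k$ is the largest index in $[0,j-1]$ with $2^{k-1}\omega\le\pi/2$. For this index, either $k=j-1$ or $2^{k-1}\omega>\pi/4$. Therefore
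\begin{equation}\label{eq:v}
v_j\asymp\int\min\{1,4^j\omega^2\}\,\nu(d\omega),
\end{equation}
which completes the proof of (b).

For (c), let $j\le l\le J$. By (\ref{eq:v}),
\[
M_lv_l\le K\sum_{k=1}^{J+1}2^{-|k-l|}a_k .
\]
The $k$th term is at most $M_l\nu_k$. By (\ref{eq:v}) again, the terms with $k<j+r$ and $k\le J$ sum to at most $K4^rM_lv_j\le K4^r2^{j-l}M_jm_j^2$. The term $k=J+1$ is at most $2^{l-J}$. Now raise to the power $2/3$, use $(x+y)^{2/3}\le x^{2/3}+y^{2/3}$, and sum the geometric series in $l$.
\end{proof}

\subsection*{C. Proof of Lemma~\ref{lem:nets}}
\begin{proof}
In this proof $p=4/5$, the intervals $I$ are dyadic subintervals of $[0,1]$, and $\phi_I$ is the symmetric tent of height one on $I$. Sums over $I$ at level $j$ run over the intervals of length $2^{-j}$.

\emph{The coefficients.} Let $f_j$ be the linear interpolation of $f$ at the multiples of $2^{-j}$. Then $f_j\to f$ at every continuity point, and so in $L^2$. Let $s_I\ge0$ be the slope of $f_j$ on an interval $I$ of level $j$. The slopes of $f_{j+1}$ on the two halves of $I$ are $s_I(1\pm\theta_I)$, with $|\theta_I|\le1$. Thus
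\[
f_{j+1}-f_j=\sum_Iy_I\phi_I,\qquad y_I=s_I\theta_I|I|/2 .
\]
Put $F_j=\sum_I|I|s_I^p$. By concavity, $0\le F_j\le1$. The binomial series gives $\frac12[(1+\theta)^p+(1-\theta)^p]\le1-\frac2{25}\theta^2$, and so
\[
F_j-F_{j+1}\ge\frac2{25}\sum_I|I|s_I^p\theta_I^2 .
\]
Define $\beta_j=2^j(\sum_I|I||y_I|^p)^{1/p}$. The weights $|I|s_I^p$ have total mass at most one. H\"older's inequality therefore gives $\beta_j^2\le\frac14\sum_I|I|s_I^p\theta_I^2$, and hence $\sum_j\beta_j^2\le25/8$. Put
\[
w_n=\max\Big\{2^{-n/8},\ \sup_{j\ge0}2^{-|j-n|/8}\beta_j\Big\}.
\]
Then $w_n\le2$, $w_{n+1}\le2^{1/8}w_n$ and $\sum_nw_n^2\le K$.

\emph{The approximation.} Fix $n$. Let $w$ be the least integer power of two with $w\ge w_n$, and put $\eta=w2^{-n}$. Round the two end values of $f_0$ down to multiples of $\eta$. At level $j$, put $q_j=\eta2^{(j-n)/2}$ and round each $y_I$ toward zero to $q_jz_I$, with $z_I\in\mathbb Z$. By the choice of $w_n$,
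\begin{equation}\label{eq:level}
\sum_I|I||y_I|^p\le\big(\eta\,2^{n-j+|j-n|/8}\big)^p .
\end{equation}
At level $j=n-k$, with $0\le k\le n$, the $L^2$ error is at most $q_j=\eta2^{-k/2}$. At level $j=n+k$, with $k\ge1$, the squared error is at most
\[
\sum_I|I|\min\{q_j,|y_I|\}^2\le q_j^{2-p}\sum_I|I||y_I|^p\le\eta^22^{-k/10}.
\]
The total error is therefore at most $K\eta\le Kw_n2^{-n}$.

\emph{The count.} Let $\mathcal N_n$ consist of all approximations obtained in this way. There are at most $e^{K(n+1)}$ choices of $w$ and of the end values. By (\ref{eq:level}),
\[
\sum_I|z_I|^p\le2^{n-k}4^k\ \text{ at level }n-k,\qquad\sum_I|z_I|^p\le2^{n-k/10}\ \text{ at level }n+k .
\]
In particular, $z_I=0$ above level $11n$. For any $\lambda>0$, the number of vectors $z\in\mathbb Z^m$ with $\sum|z_I|^p\le V$ is at most $e^{\lambda V}\vartheta(\lambda)^m$, where $\vartheta(\lambda)=\sum_{i\in\mathbb Z}e^{-\lambda|i|^p}$. We have $\vartheta(\lambda)\le K\lambda^{-1/p}$ for $\lambda\le1$, and $\vartheta(\lambda)\le1+Ke^{-\lambda}$ for $\lambda\ge1$. Take $\lambda=4^{-k}$ at level $n-k$ and $\lambda=k$ at level $n+k$. Then
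\[
\ln|\mathcal N_n|\le K(n+1)+K\sum_{k=0}^n(k+1)2^{n-k}+\sum_{k\ge1}\big(k2^{n-k/10}+K2^{n+k}e^{-k}\big)\le K2^n .\qedhere
\]
\end{proof}

\subsection*{D. Proof of Lemma~\ref{lem:lin}}
\begin{proof}
The function $\bar h$ is a Lipschitz function smoothed by a Gaussian of variance $1-1/\kappa\ge1/2$. Its first two derivatives are therefore bounded. Put $\gamma=\E\bar h'(Z)=\kappa^{-1/2}\E h'(Z)$. This is positive because $h$ is Lipschitz, non-decreasing and not constant. Since $1-\sqrt{1-v}\le v$,
\[
|\partial_x\Xi(x,v)-\gamma|\le\E\big|\bar h'(x+\sqrt{1-v}\,Z)-\bar h'(Z)\big|\le K(|x|+v).
\]
In the same way, $|\Xi(0,v)|=|\Xi(0,v)-\E\bar h(Z)|\le Kv$. Integrating in $x$ and using $|x|v\le x^2+v$ gives the second bound.
\end{proof}

\end{document}
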